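# THE SAMPLE COMPLEXITY OF THE DAMPENING FACTOR IN HIGH-DIMENSIONAL GAUSSIAN MIXED FREQUENCY VECTOR AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the mixed frequency vector autoregression of Chakraborty, Khare and Michailidis (2023), one dampening factor $\theta$ ties together the three months of a quarter. We ask how many quarters are needed to estimate it to within $\epsilon$ when all other parameters are unknown. We consider stable Gaussian lag-one models with well-conditioned errors, $k_1$ monthly series and $p$ stacked coordinates. Suppose the monthly equations have at most $s$ nonzero coefficients, with sum of squares at least $\mu$. Then a constant multiple of
$$\frac1\mu\left\{\frac1{\epsilon^2}+s\log\left(1+\frac{\sqrt{k_1p}}{s\epsilon}\right)\right\}$$
quarters suffices, with no further condition on $p$. The same order is necessary when $k_1\ge2$, $\epsilon\le1/6$ and $\mu$ is at most a small multiple of $\min(s,k_1)$. Consequently, over some classes $\theta$ can be estimated with exponentially small error, although no method is guaranteed to find a nonvanishing fraction of the nonzero coefficients. We also give a finite-sample confidence set that attains this accuracy without knowledge of $s$ or $\mu$, once the sample size also exceeds a multiple of $\log p$.

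*Key words and phrases:* Dampening factor, high-dimensional data, many weak instruments, minimax rate, mixed frequencies.

## 1. Introduction

Macroeconomic panels combine monthly and quarterly indicators. New indicators are easy to add, whereas the number of quarters grows slowly. It is therefore useful to know which features of a mixed frequency model can be learned from a short and wide panel.

Ghysels (2016) treats the three months of a quarter as separate coordinates of a quarterly vector autoregression (VAR). Chakraborty, Khare and Michailidis (2023), henceforth CKM, reduce the resulting transition matrix to a sparse matrix $A$ and a scalar $\theta$. Their sampler estimates both. Their consistency theorems hold $\theta$ fixed, and are governed by $b\log p/n$, where $n$ is the number of quarters and $b$ measures the sparsity of a row. Since $\theta$ acts only through the nonzero entries of $A$, one might expect that these entries must be located before $\theta$ can be estimated well. We show that this is unnecessary, and determine what is needed instead.

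Three lines of work are relevant. The first studies parameters shared by many autoregressive equations. Xu et al. (2026) bound the error of each Kronecker factor of a sparse matrix autoregression. When one factor has fixed size, their sparse oracle rate requires $n$ to dominate the sparsity times the logarithm of the dimension. Gao et al. (2026) estimate a shared attention parameter at rate $(np)^{-1/2}+\sqrt{\log p}/n$. They have three nuisance parameters per series, independent errors, and $\log p=o(n)$.

The second line concerns many instruments. Belloni et al. (2012) use a sparse first stage that can be estimated consistently. Without sparsity, the concentration parameter must dominate the square root of the number of instruments (Chao and Swanson (2005); Mikusheva and Sun (2022)). Closest to our method is Ye, Shao and Kang (2021), who screen independent Gaussian summary statistics with a data-driven threshold and derive the limiting variance of the resulting estimator. The third line is sparse signal detection (Baraud (2002); Ingster, Tsybakov and Verzelen (2010)). For constant $\epsilon$, our formula has the form of the detection boundary. For dense $A$, it has the form of the many-instrument rate.

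To our knowledge, the joint dependence on accuracy, sparsity and dimension has not been determined for such a parameter. We obtain it up to constants, for a single trajectory of a stable Gaussian VAR(1) with well-conditioned errors, in the parameter range given in the abstract. Suppose, for example, that at least half of the series are monthly. Suppose also that the monthly equations have on average $b$ nonzero coefficients and a small constant signal. Then the minimax error is of order
$$\frac1{\sqrt{np}}+\frac1n\,e^{-\Theta(n/b)}.\tag{1.1}$$
This never deteriorates as $p$ grows. Without sparsity it levels off at $1/n$, and sparsity lowers that floor exponentially.

Section 2 describes the model, and Section 3 the estimators. Section 4 states the main results. Section 5 shows that signal in the quarterly equations cannot replace signal in the monthly ones. The paper is theoretical, and all proofs are in the Supplementary Material that follows Section 5.

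## 2. The Dampened Mixed Frequency VAR Model

There are $k_1$ monthly and $k_2$ quarterly series. Let $y_{t,m}\in\mathbb R^{k_1}$ contain month $m$ of quarter $t$, and let $y_{t,\mathrm Q}\in\mathbb R^{k_2}$ contain the quarterly values. Stack these as $y_t=(y_{t,3},y_{t,2},y_{t,1},y_{t,\mathrm Q})\in\mathbb R^p$, where $p=3k_1+k_2$. The lag-one model of CKM is
$$y_t=Wy_{t-1}+\varepsilon_t,\qquad W=\begin{pmatrix}u_\theta v_\theta^\top\otimes A_{11}&u_\theta\otimes A_{12}\\ v_\theta^\top\otimes A_{21}&A_{22}\end{pmatrix}.\tag{2.1}$$
Here $\theta\in(0,1)$, $u_\theta=(\theta^2,\theta,1)^\top$ and $v_\theta=(1,\theta,\theta^2)^\top$. The errors are i.i.d. $\mathcal N(0,\Sigma)$. We observe $y_0,\dots,y_n$ from the stationary solution, with $n\ge1$.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Fix $\kappa\ge4$ and $\rho\in[1/2,1)$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\kappa$ and $\rho$.

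**Assumption R.** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $\|W^h\|\le\kappa\rho^h$ for all $h\ge1$.

Let $A_{\mathrm H}=(A_{11},A_{12})$ collect the coefficients of the monthly equations. For an integer $1\le s\le k_1(k_1+k_2)$ and $\mu>0$, let $\mathcal P(s,\mu)$ be the class of models that satisfy Assumption R and
$$\|A_{\mathrm H}\|_0\le s,\qquad\|A_{\mathrm H}\|_F^2\ge\mu .$$
There is no condition on the smallest nonzero coefficient. The matrices $A_{21}$, $A_{22}$ and $\Sigma$ may be dense.

## 3. Inference for the Dampening Factor

Let $B=(v_\theta^\top\otimes A_{11},A_{12})$, $\Gamma_0=Ey_ty_t^\top$ and $\Gamma=B\Gamma_0$. By (2.1), the contrast
$$e_t=y_{t,2}-\theta y_{t,1}=\varepsilon_{t,2}-\theta\varepsilon_{t,1}$$
is independent of the past. Hence $Ey_{t,1}y_{t-1}^\top=\Gamma$ and $Ey_{t,2}y_{t-1}^\top=\theta\Gamma$. These are $N=k_1p$ moment conditions for $\theta$, most of which may be uninformative.

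### 3.1. A thresholded instrument

We split the sample, as in Angrist and Krueger (1995). For $n\ge7$, put $L=\lfloor n/7\rfloor$ and
$$I_l=\{(2l-1)L+1,\dots,2lL\},\qquad S_{l,m}=\frac1L\sum_{t\in I_l}y_{t,m}y_{t-1}^\top,\qquad l=1,2,3.$$
Fix once and for all a smooth odd function $f$ with $0\le f'\le1$, $f=0$ on $[-1,1]$, and $f'=1$ outside $[-2,2]$. Let $f_\tau(x)=\tau f(x/\tau)$ and $f_0(x)=x$, applied entrywise to matrices. This is a smoothed soft threshold, and $|f_\tau(x)-x|\le2\tau$.

For each $\tau\in L^{-1/2}\{0,1,2,\dots\}$ with $f_\tau(S_{1,1})\neq0$, let $G_\tau=f_\tau(S_{1,1})/\|f_\tau(S_{1,1})\|_F$. Let $\hat\tau$ maximize $\langle G_\tau,S_{2,1}\rangle-\tau$, put $G=G_{\hat\tau}$, and define
$$\hat\theta=\frac{\langle G,S_{3,2}\rangle}{\langle G,S_{3,1}\rangle}.$$

For a confidence set of the Anderson and Rubin (1949) type, let $d_t(\vartheta)=(y_{t,2}-\vartheta y_{t,1})^\top Gy_{t-1}$, $M=\sum_{t\in I_3}d_t$ and $V=\sum_{t\in I_3}d_t^2$. Define
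$$\mathcal C_\alpha=\left\{\vartheta\in[0,1]:M(\vartheta)^2\le\{L+V(\vartheta)\}\log\frac{L+V(\vartheta)}{\alpha^2L}\right\}.$$

### 3.2. A correction for very wide panels

The correlation of a series with its own past is exponentially small across a gap of $L$ quarters. Summed over exponentially many series, it need not be negligible. We remove its effect by shifting the responses and regressors apart in time. For $h,h'\in\{0,L\}$, let
$$S^{hh'}_{l,m}=\frac1L\sum_{t\in I_l}y_{t+h,m}\,y_{t-1-h'}^\top,\qquad T_m=\sum_{h,h'}(-1)^{(h+h')/L}\big\langle f_\tau(S_{1,1}^{hh'}),S_{3,m}^{hh'}\big\rangle,$$
and put $\tilde\theta=T_2/T_1$. Here $\tau$ is the threshold $\tau_*$ of Lemma 2 below. It uses $s$, $\kappa$, $\rho$ and the target accuracy.

## 4. High-Dimensional Theoretical Results

For $\epsilon\in(0,1)$, write
$$\ell=\log\left(1+\frac{\sqrt N}{s\epsilon}\right),\qquad\Psi=\frac{\epsilon^{-2}+s\ell}{\mu},\qquad c_0=\frac1{1296}.$$

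**Theorem 1 (Sample Complexity).**

*(a) For each $\delta\in(0,1)$, there is $K=K(\kappa,\rho,\delta)$ with the following property. If $n\ge K\Psi$, then some estimator is within $\epsilon$ of $\theta$ with probability at least $1-\delta$ throughout $\mathcal P(s,\mu)$. It is either $\hat\theta$ or $\tilde\theta$, according to the size of $n/\log p$.*

*(b) There is an absolute constant $c>0$ with the following property. Suppose $k_1\ge2$, $\epsilon\le1/6$, $\mu\le c_0\min(s,k_1)$ and $n\le c\Psi$. Then every estimator has error greater than $\epsilon$ with probability at least $1/3$ under some model in $\mathcal P(s,\mu)$.*

The class is empty unless $\mu\le\kappa^2\min(s,k_1)$, because $A_{\mathrm H}$ is a submatrix of $W$ with rank at most $\min(s,k_1)$. Thus (b) covers the possible signal strengths up to a constant factor.

**Theorem 2 (Adaptive Confidence Set).** *Let $n\ge7$ and $\alpha,\delta\in(0,1)$.*

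*(a) Under every model (2.1), whether or not Assumption R holds, $P(\theta\in\mathcal C_\alpha)\ge1-\alpha$.*

*(b) There is $K=K(\kappa,\rho,\alpha,\delta)$ such that the following holds throughout $\mathcal P(s,\mu)$ when $n\ge K\max(\Psi,\log p)$. With probability at least $1-\delta$, the estimator $\hat\theta$ and every point of $\mathcal C_\alpha$ are within $\epsilon$ of $\theta$.*

The next result makes (1.1) precise and compares it with recovery of the activity graph.

**Corollary 1 (Estimation without Selection).** *Let $k_1\ge\max(2,k_2)$, $\mu=c_0k_1$ and $s=bk_1$, for an integer $1\le b\le k_1+k_2$.*

*(a) Let $\epsilon_n$ be the infimum of the accuracies attainable with probability $3/4$ throughout $\mathcal P(s,\mu)$. Then*
$$c\left(\frac1{\sqrt{np}}+\frac{e^{-Cn/b}}n\right)\le\epsilon_n\le C\left(\frac1{\sqrt{np}}+\frac{e^{-cn/b}}n\right).$$

*(b) For every data-dependent set $\hat{\mathcal S}$ of at most $s$ positions, some model in $\mathcal P(s,\mu)$ has*
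$$\frac{E|\hat{\mathcal S}\cap\operatorname{supp}A_{\mathrm H}|}{|\operatorname{supp}A_{\mathrm H}|}\le C\,\frac{1+n/b}{\log(p/b)}.$$

For instance, let $b\asymp\sqrt n$ and $\log p/\sqrt n\to\infty$. The minimax error for $\theta$ is then $e^{-\Theta(\sqrt n)}$, while the recoverable fraction of edges tends to zero. We do not determine the constant in the exponent, nor whether the pseudo-posterior of CKM attains these rates.

The upper bounds are proved in Sections S1–S3, and the lower bounds in Section S4. The main difficulty in Theorem 1(b) is that, for small $\epsilon$, the two mixtures to be compared are both far from white noise. The usual second moment argument therefore does not apply. We arrange for a change in $\theta$ to act as a rotation of the data. We then bound the Fisher information of that rotation by the *logarithm* of the second moment.

## 5. Signal Confined to the Quarterly Equations

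The factor $\theta$ has two roles in (2.1). Through $v_\theta$, it weights the lagged months, as in mixed data sampling regression. Through $u_\theta$, it links the forecasts of successive months. Our estimators use only the second role, and the first cannot take its place.

Let $k_1=k_2=k$ be a multiple of four. Let $\mathcal Q_\theta$ be the class of models with dampening factor $\theta$ that satisfy Assumption R, with $A_{\mathrm H}=0$, $A_{22}=0$ and $\|A_{21}\|_F^2=k/8$. No sparsity is imposed.

**Theorem 3 (Impossibility from Lag Weights Alone).** *Fix distinct $\theta_0,\theta_1\in(0,1)$, and let $k/n^3\to\infty$. For any tests of $\mathcal Q_{\theta_0}$ against $\mathcal Q_{\theta_1}$, the sum of the two worst-case error probabilities is at least $1-o(1)$.*

Thus $\theta$ is identified in these models, but cannot be estimated uniformly consistently. By Theorem 1(a), the same amount of dense signal in the monthly equations gives error $O(1/n)$.

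## Supplementary Material

### S1. Preliminary lemmas

Under Assumption R, the spectral density of $y_t$ has eigenvalues in $[c,C]$. So does the covariance matrix of any vector of distinct coordinates of the path (Basu and Michailidis (2015), Proposition 2.3).

We use two standard facts about a centered, possibly degenerate, Gaussian vector $Z$ with $\|\operatorname{Cov}Z\|\le C$. The first is the Poincaré inequality $\operatorname{Var}g(Z)\le CE\|\nabla g(Z)\|^2$. For deterministic $H$, it gives
$$\operatorname{Var}\langle H,S_{l,m}\rangle\le C\|H\|_F^2/L.\tag{S1}$$
The second is the Hanson–Wright inequality (Rudelson and Vershynin (2013)). If $Z=(\xi,z)\in\mathbb R^L\times\mathbb R^L$ and $U=\xi^\top z/L$, then $P(|U-EU|\ge x)\le2e^{-cL\min(x,x^2)}$. Hence there is a constant $c_1>0$ such that, for $0\le\tau\le1$,
$$E(U-EU)^8\le C/L^4,\qquad P(|U-EU|\ge\tau/2)\le2\pi_\tau^2,\qquad\pi_\tau:=e^{-c_1L\tau^2}.\tag{S2}$$

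**Lemma 1.** *Let $\Xi=S_{1,1}-\Gamma$ and $0\le\tau\le1$. For deterministic $H$,*
$$E\|f_\tau(\Xi)\|_F^2\le\frac{CN\pi_\tau}L,\qquad E\langle f_\tau(\Xi),H\rangle^2\le C\pi_\tau\|H\|_F^2\left(\frac{k_1}L+\frac p{L^2}\right).$$

*Proof.* The first bound follows from $|f_\tau(x)|\le|x|1\{|x|\ge\tau\}$, (S2) and the Cauchy–Schwarz inequality.

For the second, write $S_{1,1}=Y^\top X/L$, where $Y$ is $L\times k_1$ and $X$ is $L\times p$. Adding an independent Gaussian matrix turns either one into a constant multiple of a standard Gaussian matrix. Jensen's inequality therefore gives $E\|X\|^4+E\|Y\|^4\le C(p+L)^2$.

Let $J_{ij}=H_{ij}f_\tau'(\Xi_{ij})$. The gradients of $\langle f_\tau(\Xi),H\rangle$ in $Y$ and $X$ are $XJ^\top/L$ and $YJ/L$. Its variance is thus at most
$$CL^{-2}\sum_{i,j}H_{ij}^2\,E\big[1\{|\Xi_{ij}|\ge\tau\}(\|X\|^2+\|Y\|^2)\big]\le C\pi_\tau\|H\|_F^2\,\frac{p+L}{L^2}.$$

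To bound the mean, let $\xi_i$ and $z_j$ be the columns of $Y$ and $X$. Write $z_j=M_{ij}\xi_i+z_{ij}^\perp$, with $z_{ij}^\perp$ independent of $\xi_i$. The matrices $M_{ij}$, stacked over $j$, have $L$ columns and bounded operator norm. Hence $\sum_j\|M_{ij}\|_F^2\le CL$.

The variable $\Xi^\circ_{ij}=\xi_i^\top z_{ij}^\perp/L$ is symmetric, so $Ef_\tau(\Xi^\circ_{ij})=0$. It satisfies (S2), and $E(\Xi_{ij}-\Xi_{ij}^\circ)^2\le C\|M_{ij}\|_F^2/L^2$. Therefore
$$|Ef_\tau(\Xi_{ij})|\le E\big[|\Xi_{ij}-\Xi_{ij}^\circ|\,1\{\max(|\Xi_{ij}|,|\Xi^\circ_{ij}|)\ge\tau\}\big]\le C\pi_\tau\|M_{ij}\|_F/L.$$
Summing the squares gives $\|Ef_\tau(\Xi)\|_F^2\le C\pi_\tau k_1/L$. ∎

Until the end of Section S3, fix a model in $\mathcal P(s,\mu)$ and replace $\mu$ by $\|A_{\mathrm H}\|_F^2$. This can only decrease $\Psi$. Since $s\ell$ increases with $s$, and $\mu\le\kappa^2\min(s,k_1)$,
$$\Psi\ge\kappa^{-2}\log\{1+\kappa^2\sqrt N/(\mu\epsilon)\}\ge\kappa^{-2}\log2.\tag{S3}$$
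After changing $K$, we may therefore state the sample size conditions in terms of $L$. Generic constants never depend on $K$.

**Lemma 2.** *Let $L\ge K\Psi$, with $K$ sufficiently large. Put $\tau_*=L^{-1/2}\lfloor(8\ell/c_1)^{1/2}\rfloor$ and $\pi_*=\pi_{\tau_*}$. Then $\tau_*\le1$, and*
$$\sqrt N\le e^\ell\epsilon L\mu/K,\qquad N\pi_*\le Ce^{-2\ell}(\epsilon L\mu/K)^2.\tag{S4}$$
*Moreover, for a random variable $R$ with $ER^2\le C\mu^2/K$,*
$$E\|f_{\tau_*}(S_{1,1})\|_F^2\le C(\mu+N\pi_*/L),\qquad\langle f_{\tau_*}(S_{1,1}),\Gamma\rangle\ge c\mu+R.\tag{S5}$$

*Proof.* We have $s\tau_*^2\le Cs\ell/L\le C\mu/K$, so $\tau_*\le1$. Since $\lfloor x\rfloor^2\ge x^2/2-1$, we have $\pi_*\le Ce^{-4\ell}$. Since $x/(1+x)\le\log(1+x)$, we have $\sqrt Ne^{-\ell}\le\epsilon s\ell\le\epsilon L\mu/K$. This proves (S4).

The first part of (S5) follows from Lemma 1, because $f_\tau$ is 1-Lipschitz and $\|\Gamma\|_F^2\le C\mu$.

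For the second part, let $\mathcal S=\operatorname{supp}B$, so that $|\mathcal S|\le3s$. The restriction of $\Gamma$ to $\mathcal S$ satisfies $\|\Gamma_{\mathcal S}\|_F\ge\langle B,B\Gamma_0\rangle/\|B\|_F\ge c\sqrt\mu$. Monotonicity and $|f_\tau(x)-x|\le2\tau$ give
$$\Gamma_{ij}\{f_\tau(\Gamma_{ij}+\Xi_{ij})-f_\tau(\Xi_{ij})\}\ge\max(0,\ \Gamma_{ij}^2-4\tau|\Gamma_{ij}|).$$
At $\tau=\tau_*$, the sum of these terms is at least $\|\Gamma_{\mathcal S}\|_F^2-4\tau_*\sqrt{3s}\,\|\Gamma\|_F\ge c\mu$.

Take $R=\langle f_{\tau_*}(\Xi),\Gamma\rangle$. By (S4), $k_1\pi_*/L\le C\sqrt Ne^{-\ell}/L\le C\mu/K$. Likewise, $p\pi_*/L^2=N\pi_*/(k_1L^2)\le C\mu/K$. Lemma 1 now bounds $ER^2$. ∎

### S2. Proof of Theorem 2

(a) We use the method of mixtures (de la Peña, Klass and Lai (2004)). For $t\in I_3$, the variable $d_t(\theta)=e_t^\top Gy_{t-1}$ is symmetric given the past. Since $\cosh x\le e^{x^2/2}$, it follows that $E\exp\{\lambda M(\theta)-\lambda^2V(\theta)/2\}\le1$ for all $\lambda$. Averaging over $\lambda\sim\mathcal N(0,1/L)$ gives
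$$E\left[\sqrt{\frac L{L+V(\theta)}}\exp\frac{M(\theta)^2}{2\{L+V(\theta)\}}\right]\le1.$$
Markov's inequality proves the claim.

(b) Constants may now also depend on $\alpha$ and $\delta$. The three blocks $(y_{t-1},y_t)_{t\in I_l}$ are $L$ quarters apart. By the Markov property, the Kullback–Leibler divergence of their joint law from the product law is twice the mutual information of $y_0$ and $y_L$. This is at most
$$\kappa\operatorname{tr}\{W^L\Gamma_0(W^L)^\top\}\le Cp\rho^{2L}.$$
Since $L\ge K\log p$, Pinsker's inequality lets us treat the blocks as independent, at a cost of $\delta/4$ in probability.

Put $Q_\tau=\sqrt L\langle G_\tau,\Gamma\rangle$. By Lemma 2 and Markov's inequality, with probability at least $1-\delta/4$, the quantity $Q_{\tau_*}$ is defined and positive, and
$$Q_{\tau_*}^2\ge\frac{cL\mu^2}{\mu+N\pi_*/L}\ge c\min(L\mu,\ K^2e^{2\ell}/\epsilon^2)\ge cK(\epsilon^{-2}+\ell).$$

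Next, let $Z_\tau=\sqrt L\langle G_\tau,S_{2,1}-\Gamma\rangle$. By (S1), the probability that $|Z_\tau|>x+\sqrt L\tau$ for some grid point is at most $\sum_{j\ge0}C/(x+j)^2$. Choose a constant $x$ that makes this at most $\delta/4$. Outside this event, the definition of $\hat\tau$ gives
$$Q:=Q_{\hat\tau}\ge Q_{\hat\tau}+Z_{\hat\tau}-\sqrt L\hat\tau-x\ge Q_{\tau_*}-2\sqrt L\tau_*-2x\ge c\sqrt K/\epsilon.$$
The last step uses $\sqrt L\tau_*\le C\sqrt\ell$.

Finally, condition on $G$. Then $Ed_t(\theta)^2\le C$ and $E(y_{t,1}^\top Gy_{t-1})^2\le C+Q^2/L$. Together with (S1), these show that, with probability at least $1-\delta/4$,
$$|M(\vartheta)-(\theta-\vartheta)\sqrt LQ|\le C(1+|\vartheta|)\sqrt L\quad\text{for all }\vartheta\in\mathbb R,$$
$$V(\vartheta)\le CL(1+x_\vartheta^2)\quad\text{for all }\vartheta\in[0,1],$$
where $x_\vartheta=|\vartheta-\theta|Q/\sqrt L$. Since $M(\hat\theta)=0$, we obtain $|\hat\theta-\theta|\le C/Q\le\epsilon$.

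For $\vartheta\in\mathcal C_\alpha$, the same bounds give $Lx_\vartheta^2\le C(1+x_\vartheta^2)\log(2+x_\vartheta^2)$. Also, $x_\vartheta^2\le\|\Gamma\|_F^2\le Cp$. Thus $x_\vartheta\ge1$ would imply $L\le C\log p$, which is excluded. Hence $x_\vartheta^2\le C/L$, and $|\vartheta-\theta|\le C/Q\le\epsilon$. ∎

### S3. Proof of Theorem 1(a)

By Theorem 2(b), $\hat\theta$ suffices if $L\ge K_1\max(\Psi,\log p)$, for some $K_1$. It remains to analyze $\tilde\theta$ when $K\Psi\le L<K_1\log p$. Below, $o(\cdot)$ refers to $K\to\infty$ with $K_1$ fixed, uniformly in all other quantities.

By (S3), $L$ and $p$ tend to infinity, and $\sqrt N/(\mu\epsilon)\le p^{1/8}$ once $K\ge8\kappa^2K_1$. Since $\mu\le\kappa^2k_1$, this gives $k_1\ge cp^{3/4}$, and then $\epsilon^2\mu^2\ge cp^{3/2}$. Also, $\ell\le\kappa^2L/K$. Using (S4) and $k_1\le\sqrt N$, we find that for each fixed $C$,
$$L^Cp=o(\epsilon^2\mu^2),\qquad L^C\rho^Lk_1=o(\epsilon\mu).\tag{S6}$$

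*Step 1: exact centering.* We treat $T_1$ and $T_2-\theta T_1$ together, taking $x_t=y_{t,1}$ for the former and $x_t=e_t$ for the latter. Fix $(h,h')$, and define four vectors in $\mathbb R^L$:

- $\xi_i$ is the $i$th coordinate of $y_{t+h,1}$ over $t\in I_1$;
- $\bar\xi_i$ is the $i$th coordinate of $x_{t+h}$ over $t\in I_3$;
- $z_j$ and $\bar z_j$ are the $j$th coordinate of $y_{t-1-h'}$ over $t\in I_1$ and $t\in I_3$, respectively.

Put $\eta_i=(\xi_i,\bar\xi_i)$ and $\zeta_j=(z_j,\bar z_j)$. The $(h,h')$ term of the statistic is $\sum_{i,j}F(\eta_i,\zeta_j)$, where
$$F(\eta,\zeta)=f_{\tau_*}(U)\,\bar U,\qquad U=\xi^\top z/L,\qquad\bar U=\bar\xi^\top\bar z/L.$$
The function $F$ is even in each of $\eta$ and $\zeta$.

Let $E_i$ integrate the first argument against the marginal law of $\eta_i$. Let $E^j$ integrate the second against that of $\zeta_j$. Define
$$\tilde F_{ij}=F-E_iF-E^jF+E_iE^jF,\qquad\tilde T=\sum_{i,j}\tilde F_{ij}(\eta_i,\zeta_j).$$
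By stationarity, these marginal laws do not depend on the shifts. Each correction term therefore depends on at most one of $h$ and $h'$, and cancels in the alternating sum. The statistic is thus exactly the alternating sum of the four variables $\tilde T$.

*Step 2: a comparison bound.* Let $r_{ij}=\|\operatorname{Cov}(\eta_i,\zeta_j)\|_F$. As in Lemma 1, $\sum_jr_{ij}^2\le CL$ and $\sum_ir_{ij}^2\le CL$. Suppose $g$ and its first two derivatives are bounded by $L^C(1+\|\eta\|+\|\zeta\|)^C$. Then
$$\big|E\{g(\eta_i,\zeta_j)\mid\eta_i\}-E^jg(\eta_i,\cdot)\big|\le L^C(1+\|\eta_i\|)^C\,r_{ij}^a,\tag{S7}$$
with $a=1$ in general, and with $a=2$ if $g$ is even in $\zeta$.

To see this, write $\zeta_j=M\eta_i+\zeta^\perp$, with $\zeta^\perp$ independent of $\eta_i$ and $\|M\|\le C\min(1,r_{ij})$. Holding $\eta_i$ fixed, put $\psi(x)=Eg(\eta_i,x+\zeta^\perp)$. The difference in (S7) is $\psi(M\eta_i)-E\psi(M\eta^*)$, for an independent copy $\eta^*$ of $\eta_i$. Expand $\psi$ at zero, and note that $\nabla\psi(0)=0$ in the even case.

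The same argument applies with $\eta$ and $\zeta$ exchanged. All functions used below meet the growth condition, because $|f_{\tau_*}^{(k)}|\le CL^{(k-1)/2}$ for $1\le k\le4$.

*Step 3: the variance.* The Poincaré inequality gives
$$\operatorname{Var}\tilde T\le C\sum_iE\Big\|\sum_j\nabla_\eta\tilde F_{ij}\Big\|^2+C\sum_jE\Big\|\sum_i\nabla_\zeta\tilde F_{ij}\Big\|^2.$$
Here $\nabla_\eta\tilde F_{ij}=\nabla_\eta F-E^j\nabla_\eta F$, and $\nabla_\eta F$ is even in $\zeta$. By (S7), the conditional mean of the first inner sum given $\eta_i$ has second moment at most $L^C$. We bound its conditional variance by applying the Poincaré inequality again. Treating the second sum in the same way yields
$$\operatorname{Var}\tilde T\le C\sum_{i,j}E\|\nabla_\zeta\nabla_\eta F(\eta_i,\zeta_j)\|_F^2+L^Cp.$$
Up to transposition, the four blocks of $\nabla_\zeta\nabla_\eta F$ are
$$\bar U\left\{\frac{f_{\tau_*}'(U)I}L+\frac{f_{\tau_*}''(U)z\xi^\top}{L^2}\right\},\quad\frac{f_{\tau_*}'(U)z\bar\xi^\top}{L^2},\quad\frac{f_{\tau_*}'(U)\bar z\xi^\top}{L^2},\quad\frac{f_{\tau_*}(U)I}L.$$
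All vanish when $|U|<\tau_*$, and $(\|\eta\|^2+\|\zeta\|^2)/L$ has bounded moments. By (S2) and Hölder's inequality,
$$E\|\nabla_\zeta\nabla_\eta F\|_F^2\le C\,\frac{(EU)^2+(E\bar U)^2}L+C\,\frac{P(|U|\ge\tau_*)^{1/2}}{L^2}.$$
If $\tau_*=0$ or $|EU|\le\tau_*/2$, the square root is at most $C\pi_*$. Otherwise it is at most $1\le4L(EU)^2$.

The matrix $(EU_{ij})$ equals $BW^{h+h'}\Gamma_0$. The matrix $(E\bar U_{ij})$ is the same when $x_t=y_{t,1}$, and is zero when $x_t=e_t$. Both have squared Frobenius norm at most $C\mu$. By (S4), (S6) and $L\mu\ge K/\epsilon^2$,
$$\operatorname{Var}\tilde T\le C\mu/L+CN\pi_*/L^2+L^Cp=o(\epsilon^2\mu^2).$$

*Step 4: the mean.* The quantity $E\tilde F_{ij}$ is the mean of $F$ under the joint law of $(\eta_i,\zeta_j)$, minus its mean under the product law. Write $\omega=(\xi,z)$ and $\phi(\omega)=f_{\tau_*}(U)$. Under either law, Gaussian integration by parts gives
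$$EF=E\phi\cdot E\bar U+\frac1L\sum_t\operatorname{Cov}(\bar\xi_t,\omega)\,E[\nabla^2\phi]\,\operatorname{Cov}(\omega,\bar z_t),$$
where $t$ indexes the entries of $\bar\xi$ and $\bar z$. Every covariance here spans at least $L$ quarters, and so has norm at most $L^C\rho^L$. Split $\nabla^2\phi$ into its four blocks.

- The $(\xi,z)$ block multiplies two within-series covariances, which are the same under both laws. This block is even in $z$. By (S7), its two means differ by at most $L^Cr_{ij}^2$.
- The $(\xi,\xi)$ and $(z,z)$ blocks are odd in $z$. Their means are zero under the product law, and at most $L^Cr_{ij}$ under the joint law. Each multiplies one within-series covariance and one cross-covariance of norm at most $r_{ij}$.
- The $(z,\xi)$ block multiplies two cross-covariances, which vanish under the product law. Under the joint law, their squared norms sum over $i,j$ to at most $L^C\rho^{2L}k_1$, by Assumption R.

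Summing over $i$ and $j$,
$$E\tilde T=\sum_{i,j}Ef_{\tau_*}(U_{ij})\,E\bar U_{ij}+O(L^C\rho^Lk_1).$$
For $x_t=e_t$, the sum is zero. For $x_t=y_{t,1}$ and $h=h'=0$, it is at least $c\mu$, by (S5). For the other shifts, $\|BW^{h+h'}\Gamma_0\|_F\le C\rho^L\sqrt{k_1}$, and (S7) gives $|Ef_{\tau_*}(U_{ij})|\le L^Cr_{ij}$. The sum is then $O(L^C\rho^Lk_1)$.

By (S6) and Chebyshev's inequality, $T_1\ge c\mu-o_P(\mu)$ and $T_2-\theta T_1=o_P(\epsilon\mu)$. For sufficiently large $K$, it follows that $|\tilde\theta-\theta|\le\epsilon$ with probability at least $1-\delta$. ∎

### S4. Proofs of Theorem 1(b) and Corollary 1

Let $\gamma$ denote standard Gaussian measure in the appropriate dimension. The first step in the next proof is the reverse logarithmic Sobolev inequality; see Bakry, Gentil and Ledoux (2014), Section 5.5.

**Lemma 3.** *Let $P$ be a finite mixture of nondegenerate Gaussian laws. Let $\Lambda$ be the $\gamma$-density of $(Z+g)/\sqrt2$, where $Z\sim P$ and $g\sim\gamma$ are independent. Let $R_\theta$ be a smooth family of matrices with $R_\theta R_\theta^\top=I$, $\dot R_\theta R_\theta^\top=0$ and $\|\dot R_\theta\|^2\le5$. Let $P_\theta$ have $\gamma$-density $y\mapsto\Lambda(R_\theta y)$. Then*
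$$\operatorname{TV}(P_{\theta_0},P_{\theta_1})\le|\theta_1-\theta_0|\sqrt{5\operatorname{KL}(P\|\gamma)/2}.$$

*Proof.* Let $\Lambda_0=dP/d\gamma$. Then $\Lambda(z)=E\Lambda_0\{(z+g)/\sqrt2\}$. Let $\gamma_z$ be the law with $\gamma$-density $g\mapsto\Lambda_0\{(z+g)/\sqrt2\}/\Lambda(z)$. Integration by parts shows that its mean is $\nabla\Lambda(z)/\Lambda(z)$. The squared norm of this mean is at most $2\operatorname{KL}(\gamma_z\|\gamma)$. Multiplying by $\Lambda(z)$ and integrating gives
$$\int\frac{\|\nabla\Lambda\|^2}\Lambda\,d\gamma\le2\int(\Lambda_0\log\Lambda_0-\Lambda\log\Lambda)\,d\gamma\le2\operatorname{KL}(P\|\gamma).$$
Under $\gamma$, the vectors $\dot R_\theta y$ and $R_\theta y$ are independent. Hence
$$\big\|\partial_\theta\sqrt{\Lambda(R_\theta y)}\big\|_{L^2(\gamma)}^2\le\frac54\int\frac{\|\nabla\Lambda\|^2}\Lambda\,d\gamma.$$
Integrate the norm over $\theta$. Total variation is at most the $L^2$ distance between root densities, which proves the claim. ∎

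*Proof of Theorem 1(b).* Constants in this proof are absolute.

*Step 1: a prior with bounded operator norm.* Call $r=\lfloor k_1/2\rfloor$ of the monthly series responses. Call the remaining $q=k_1+k_2-r$ series drivers. Put
$$m=\min(s,r),\quad h=\lfloor r/m\rfloor,\quad d=\min(\lfloor s/m\rfloor,q),\quad w=\lfloor q/d\rfloor,\quad\nu=36\mu/m.$$
Then $h=1$ or $d=1$, and
$$s/6\le md\le s,\qquad mhdw\ge N/72,\qquad dw\ge m/2,\qquad\nu\le1/12.$$

Define a base law for $a\in\mathbb R^{dw}$ as follows. Independently in each of $d$ cells of $w$ coordinates, set one uniformly chosen coordinate to $\pm\sqrt{\nu/d}$, with a random sign. The others are zero. Then $Eaa^\top=(\beta/4)I$, where $\beta=4\nu/(dw)$.

Independent rows from this law need not give a matrix of bounded norm. We therefore use Lemma 3.3 of Batson, Spielman and Srivastava (2012). For symmetric $H\prec xI$, put $\Phi_x(H)=\operatorname{tr}(xI-H)^{-1}$ and $J=\{(x+\beta)I-H\}^{-1}$. Their lemma states that if
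$$\frac{a^\top J^2a}{\Phi_x(H)-\Phi_{x+\beta}(H)}+a^\top Ja\le1,\tag{S8}$$
then $H+aa^\top\prec(x+\beta)I$ and $\Phi_{x+\beta}(H+aa^\top)\le\Phi_x(H)$.

The denominator in (S8) is at least $\beta\operatorname{tr}J^2$. If $\Phi_x(H)\le1/\beta$, the left side therefore has mean at most $1/2$ under the base law. So (S8) has probability at least $1/2$, and it is invariant under $a\mapsto-a$.

Start from $H=0$ and $x=4\nu$, where $\Phi_x(H)=1/\beta$. Draw $a_1,\dots,a_m$ in turn from the base law conditioned on (S8). After draw $l$, update $(H,x)$ to $(H+a_la_l^\top,x+\beta)$.

Form an $r\times q$ matrix $D$ with $m$ disjoint groups of $h$ rows. Put $a_l$, padded with zeros, in a uniformly chosen row of group $l$. All other rows are zero. Then
$$\|D\|^2\le4\nu+m\beta\le12\nu\le1,\qquad\|D\|_F^2=36\mu,\qquad\|D\|_0=md.$$

*Step 2: the entropy of an auxiliary mixture.* Given $D$, take $\bar n=n+2$ independent pairs $(x,y)$ with
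$$x\sim\mathcal N(0,I_q),\qquad y\mid x\sim\mathcal N\{Dx,\ I-\operatorname{diag}(DD^\top)\}.$$
Let $P_D$ be their joint law, and let $P$ be its average over $D$. By convexity,
$$\operatorname{KL}(P\|\gamma)\le E\operatorname{KL}(P_D\|\gamma)=-\tfrac12m\bar n\log(1-\nu)\le Cn\mu.\tag{S9}$$

For a second bound, let $X$ collect the vectors $x$, and let $Y_l$ collect the coordinates of the vectors $y$ in group $l$. Let $P_l$ be the law of $(X,Y_l)$ given $a_1,\dots,a_{l-1}$. Given these rows and $X$, the variable $Y_l$ is independent of the earlier groups. The chain rule and convexity give
$$\operatorname{KL}(P\|\gamma)\le\sum_lE\operatorname{KL}(P_l\|\gamma)\le\sum_lE\log\{1+\chi^2(P_l\|\gamma)\}.$$

We now use a standard computation from sparse detection. Consider the likelihood ratios associated with two rows $a$ and $a^*$. If they occupy different positions in the group, their inner product in $L^2(\gamma)$ is one. Otherwise, by Mehler's formula, it is $(1-a^\top a^*)^{-\bar n}$.

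Put $\psi(t)=\{(1-t)^{-\bar n}+(1+t)^{-\bar n}\}/2-1\ge0$. The conditioned law of $a_l$ is symmetric, with density at most two relative to the base law. Hence $\chi^2(P_l\|\gamma)\le(4/h)E\psi(a^\top a^*)$, where $a$ and $a^*$ are independent base draws.

For $|t|\le1/2$, comparison of second derivatives gives $\psi(t)\le\cosh(6\bar nt)-1$. With $z=6\bar n\nu/d$, it follows that
$$\chi^2(P_l\|\gamma)\le\frac4h\left\{\left(1+\frac{\cosh z-1}w\right)^d-1\right\}.$$
Thus $\log(1+\chi^2)\le4d(\cosh z-1)/(hw)$. This is immediate when $d=1$. When $h=1$, it follows from $1+4(t-1)\le t^4$ for $t\ge1$. Summing over $l$, and using $\cosh z-1\le(e^z-1)^2$, gives
$$\operatorname{KL}(P\|\gamma)\le\frac{Cs^2}N\left(e^{Cn\mu/s}-1\right)^2.\tag{S10}$$

Suppose $n\le c\Psi$. Then $n\mu\le2c/\epsilon^2$ or $n\mu\le2cs\ell$. In the first case, use (S9). In the second, use (S10) and $(1+t)^a-1\le at$ for $0\le a\le1$. For sufficiently small $c$, both cases give
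$$\operatorname{KL}(P\|\gamma)\le1/(250\epsilon^2).\tag{S11}$$

*Step 3: embedding in (2.1).* Add independent standard Gaussian noise to each pair, and divide by $\sqrt2$. Given $D$, the new pair has $x\sim\mathcal N(0,I)$, $E(y\mid x)=Dx/2$ and
$$\operatorname{Cov}(y\mid x)=I+\tfrac14DD^\top-\tfrac12\operatorname{diag}(DD^\top).$$
The eigenvalues of this matrix lie in $[1/2,2]$.

For $t=0,\dots,n+1$, let one pair supply the drivers in quarter $t-1$ and the responses in quarter $t$, as follows.

- A quarterly driver equals its coordinate of $x$.
- For a monthly driver, its coordinate of $x$ is the component of its three months along $v_\theta/\|v_\theta\|$.
- For a response, its coordinate of $y$ is the component of its three months along $u_\theta/\|u_\theta\|$.

All orthogonal components are independent standard Gaussian variables.

Given $D$, quarters $0,\dots,n$ form a stationary sample from (2.1). The coefficient of response $i$ on driver $j$ is $D_{ij}/(2\|u_\theta\|^2)$ for a monthly driver, and $D_{ij}/(2\|u_\theta\|)$ for a quarterly one. Since $\|u_\theta\|^2\le3$, we have $\|A_{\mathrm H}\|_F^2\ge\mu$. Also, $\|W\|\le1/2$ and $W^2=0$. The model therefore belongs to $\mathcal P(s,\mu)$.

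After averaging over $D$, the constructed variables have a law $P_\theta$ of the form in Lemma 3. The rows of $R_\theta$ are the unit vectors above, and have disjoint supports. Each derivative is orthogonal to its row and has squared norm at most five.

Take $\theta_0=1/4$ and $\theta_1=1/4+3\epsilon$. Lemma 3 and (S11) give $\operatorname{TV}(P_{\theta_0},P_{\theta_1})\le3/10$. No number is within $\epsilon$ of both values. Any estimator thus fails with probability at least $(1-3/10)/2>1/3$ under one of the mixtures, and hence under one of its components. ∎

*Proof of Corollary 1.* Here $\Psi\asymp(p\epsilon^2)^{-1}+b\log\{1+1/(b\epsilon)\}$. Part (a) follows by solving for $\epsilon$ in Theorem 1, using $xe^{x/2}\le e^x-1\le xe^x$.

For (b), use the prior above with $\theta=1/4$. Now $h=1$, $m\le s$ and $w\ge p/(36b)$. The prior has density at most $2^m$ relative to independent base rows. For any fixed set $\mathcal S$ of at most $s$ positions,
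$$Ew^{|\mathcal S\cap\operatorname{supp}D|}\le2^m\prod_{\text{cells}}(1+|\mathcal S\cap\text{cell}|)\le e^{2s}.$$
The mutual information between $D$ and the data is at most $E\operatorname{KL}(P_D\|\gamma)\le Cnk_1$. The Donsker–Varadhan inequality gives
$$(\log w)\,E|\hat{\mathcal S}\cap\operatorname{supp}D|\le Cnk_1+2s.$$
Divide by $|\operatorname{supp}D|\ge s/6$. If $p/b\ge36^2$, then $\log w\ge\frac12\log(p/b)$, and the claim follows. Otherwise it is trivial for large $C$. ∎

### S5. Proof of Theorem 3

For $e\in\{0,1\}$, put $\Omega_e=\{v_{\theta_e}v_{\theta_e}^\top+\operatorname{diag}(0,1,1)\}^{-1}$. Then $\Omega_ev_{\theta_e}=(1,0,0)^\top$. One eigenvalue of $\Omega_e^{-1}$ is one. The other two have product one and sum at most four. Hence the eigenvalues of $\Omega_e$ lie in $[1/4,4]$.

Pair each monthly series with a quarterly series. Divide the $k$ pairs equally among four types $(e,\sigma)\in\{0,1\}\times\{-1,1\}$. Within a pair, let $x$ contain the three months of quarter $t-1$, and let $z$ be the quarterly value at $t$.

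Under hypothesis $j\in\{0,1\}$, generate $(x,z)$ independently across pairs and times, with $x\sim\mathcal N(0,\Omega_e)$. If $e=j$, let $z\mid x\sim\mathcal N(\sigma v_{\theta_j}^\top x/2,\ 3/4)$. Otherwise, let $z$ be an independent standard Gaussian variable. This model has $\|W\|<1$ and $W^2=0$, and belongs to $\mathcal Q_{\theta_j}$. The covariance matrix of $(x,z)$ is
$$M_{e\sigma}=\operatorname{diag}(\Omega_e,1)+1\{e=j\}\,\sigma\Delta,$$
where $\Delta$ has entries $1/2$ at $(1,4)$ and $(4,1)$, and zeros elsewhere. Neither $\sum_{e,\sigma}M_{e\sigma}$ nor $\sum_{e,\sigma}M_{e\sigma}\otimes M_{e\sigma}$ depends on $j$.

Now apply one Haar-distributed $k\times k$ orthogonal matrix $O$ to each of $y_{t,1}$, $y_{t,2}$, $y_{t,3}$ and $y_{t,\mathrm Q}$, at all times. This replaces $A_{21}$ by $OA_{21}O^\top$, and preserves $\mathcal Q_{\theta_j}$. Let $Z$ be the $4(n+2)\times k$ matrix of unrotated vectors $(x,z)$ for $t=0,\dots,n+1$. The observed data are part of $ZO^\top$, whose conditional law given $Z$ depends only on $ZZ^\top$.

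The matrix $ZZ^\top$ is a sum of four independent Wishart matrices, with $k/4$ degrees of freedom and scale matrices $I_{n+2}\otimes M_{e\sigma}$. We use the following result of Jiang and Li (2015) and Bubeck et al. (2016). If $\nu/a^3\to\infty$, a standard $a\times a$ Wishart matrix with $\nu$ degrees of freedom is within $o(1)$, in total variation, of the Gaussian symmetric matrix with the same first two moments. A linear transformation extends this to any scale matrix.

Thus $ZZ^\top$ is within $o(1)$ of a Gaussian matrix whose law is determined by $\sum M_{e\sigma}$ and $\sum M_{e\sigma}\otimes M_{e\sigma}$. That law is the same under both hypotheses. The two mixtures therefore have total variation distance $o(1)$. ∎
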